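\documentclass[11pt,fleqn]{article}

\usepackage{amsmath,amssymb}
\begin{document}

\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\gin}{\mathrm{in}}
\newcommand{\gout}{\mathrm{out}}

\title{The biased bipartite travelling salesman problem:\\
The limits of a pyramidally solvable case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tour in the even-odd bipartite travelling salesman problem has to alternate
between the odd and the even cities among $1,\ldots,n$. Deineko, Klinz and
Woeginger solved this problem in $O(n^2)$ time on Van der Veen matrices and on
the larger class of relaxed Van der Veen matrices. We consider the biased
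version, in which every move from an even to an odd city is charged $\beta$
times its length. We show that on relaxed Van der Veen matrices this version is
NP-hard for every fixed rational $\beta>1$. Unless FPT${}={}$W[1], it has
neither a pseudo-polynomial algorithm nor a fully polynomial approximation
scheme. On Van der Veen matrices it can still be solved in $O(n^2)$ time for
every $\beta$, although the best pyramidal tour may cost $(1+\beta)/2$ times
the optimum.

\medskip\noindent{\bf Keywords.}
Combinatorial optimisation, biased bipartite travelling salesman problem,
Van der Veen matrix, pyramidal tour, computational complexity.
\end{abstract}

\section{Introduction}

An instance of the \emph{bipartite travelling salesman problem} (BTSP) consists
of $k$ blue cities, $k$ red cities and a symmetric matrix of distances between
these $n=2k$ cities. One looks for a shortest round trip through all cities that
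changes colour at every move. Like the classical travelling salesman problem
(TSP), the problem is NP-hard, and one would like to know which conditions on
the matrix make it tractable; see~\cite{BSurv,GLS} for this line of research on
the TSP.

In the \emph{biased} BTSP we are also given a number $\beta\ge 1$. A move from a
blue to a red city costs its length, and a move from a red to a blue city costs
$\beta$ times its length. The ordinary BTSP is the case $\beta=1$.
\medskip

{\bf Motivation and previous work.}
The standard applications of the BTSP are a crane that carries containers to
storage positions and a robot that carries parts to their slots. In both, the
machine is loaded on every second move, and a loaded move may well be slower
than an empty one. The bias $\beta$ models this difference. The biased BTSP was
studied by Shurbevski, Nagamochi and Karuno~\cite{SNK}, who gave approximation
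algorithms; see also~\cite{Shur}. (The name ``biased TSP'' is also in use for a
different model, with direction-independent costs and no alternation
constraint~\cite{Zhao}.)

The solvable cases of the BTSP that we know from the literature concern
$\beta=1$. They include the shoelace cases of Halton~\cite{Halton},
Misiurewicz~\cite{Mis} and Deineko and Woeginger~\cite{DW}, and the matrices
with the quadrangle property treated by Garc\'{\i}a and Tejel~\cite{GT}.

Our starting point is the paper of Deineko, Klinz and Woeginger~\cite{DKW} on
the matrices of Van der Veen~\cite{Veen}. They proved that the BTSP on these
matrices is NP-hard if the first $k$ cities are blue. For the \emph{even-odd}
BTSP, where the odd cities are blue, they proved that some pyramidal tour is
optimal, which gives an $O(n^2)$ algorithm. Their argument works unchanged for
a larger class, which they named \emph{relaxed} Van der Veen matrices. It
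improves a tour by repeatedly reversing a part of it. Such a reversal turns
loaded moves into empty ones and vice versa, so the argument says nothing about
optimal tours for $\beta>1$.
\medskip

{\bf Contribution and organisation of the paper.}
We determine whether the two solvable cases of~\cite{DKW} extend to the biased
even-odd BTSP. The two matrix classes, which behave alike for $\beta=1$, are
separated by an arbitrarily small bias.

On relaxed Van der Veen matrices the problem is NP-hard for every fixed
rational $\beta>1$, even if the triangle inequality holds
(Theorem~\ref{thm:hard}). Small distances do not remove the difficulty. For
non-negative integer distances of size at most $W$, there is no algorithm
polynomial in $n$ and $W$ unless FPT${}={}$W[1], and none with running time
$(nW)^{o(\log(nW))}$ unless the Exponential Time Hypothesis (ETH) fails
(Corollary~\ref{cor:small}). We obtain strong NP-hardness only when $\beta$ is
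part of the input.

On Van der Veen matrices the problem can be solved in $O(n^2)$ time for every
$\beta$. This remains true if loaded and empty moves are priced by two
unrelated Van der Veen matrices (Theorem~\ref{thm:easy}). Pyramidal tours no
longer suffice: on non-negative matrices of either class their worst-case ratio
is exactly $(1+\beta)/2$ (Proposition~\ref{prop:ratio}).

Section~\ref{sec:def} rewrites the problem in terms of two permutations.
Section~\ref{sec:main} contains the NP-hardness proof and the algorithm.
Section~\ref{sec:small} deals with small distances, and
Section~\ref{sec:concl} lists open questions.

\section{Definitions and preliminaries}\label{sec:def}

The cities are $1,\ldots,n$ with $n=2k\ge 4$. Odd cities are blue and even
cities are red. A \emph{tour} is a directed Hamiltonian cycle in which the
colours alternate. It is \emph{pyramidal} if it runs from $1$ to $n$ in
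increasing order and returns in decreasing order. We write $[x,y]$ for
$\{x,x+1,\ldots,y\}$.

A symmetric matrix $C=(c_{ij})$ is a \emph{Van der Veen} matrix if
\begin{equation}\label{eq:vdv}
c_{ij}+c_{j+1,l}\le c_{il}+c_{j,j+1}\qquad\mbox{for all } i<j<j+1<l,
\end{equation}
and a \emph{relaxed Van der Veen} matrix~\cite{DKW} if
\begin{equation}\label{eq:rel}
c_{j,j+1}+c_{lh}\le c_{jl}+c_{j+1,h}\qquad
\mbox{for all } l,h>j+1 \mbox{ with } l\not\equiv j\equiv h \pmod 2 .
\end{equation}

We call $C$ \emph{normalised} if $c_{j,j+1}=0$ for all $j$. Put $\varphi_1=0$
and $\varphi_{j+1}=c_{j,j+1}-\varphi_j$, and replace $c_{ij}$ by
$c_{ij}-\varphi_i-\varphi_j$. This normalises $C$ and affects neither
(\ref{eq:vdv}) nor (\ref{eq:rel}). The blue-to-red moves of a tour form a
perfect matching, and so do its red-to-blue moves. The length of every perfect
matching changes by the same amount, so optimal tours stay optimal.

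We group the cities into $k$ \emph{stations}, where station $i$ consists of the
blue city $2i-1$ and the red city $2i$. The \emph{station matrix} of a
normalised matrix $C$ is the $k\times k$ matrix $A$ with $a_{ij}=c_{2i-1,2j}$.
It satisfies
\begin{equation}\label{eq:zero}
a_{ii}=0\quad(1\le i\le k),\qquad a_{i+1,i}=0\quad(1\le i<k).
\end{equation}

A tour is described by two permutations $\pi,\sigma$ of the stations: the blue
city of station $i$ is followed by the red city of station $\pi(i)$, and is
preceded by the red city of station $\sigma(i)$. With
$a(\pi)=\sum_i a_{i\pi(i)}$, the cost of the tour is
\[
a(\pi)+\beta\,a(\sigma).
\]
The \emph{contribution} of row $i$ is $a_{i\pi(i)}+\beta a_{i\sigma(i)}$.
A pair $(\pi,\sigma)$ describes a tour if and only if $\sigma^{-1}\pi$ is a
single cycle of length $k$. Hence every tour satisfies
\begin{equation}\label{eq:conn}
\pi(S)\ne\sigma(S)\qquad\mbox{for all } \emptyset\ne S\subsetneq[1,k].
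\end{equation}
In particular $\pi(i)\ne\sigma(i)$ for all $i$.

If a permutation maps $i$ to $j$, we say that it has the \emph{arc} $i\to j$
with \emph{head} $j$. This is an \emph{up arc} if $i<j$, and a \emph{down arc}
if $i>j$. A down arc $i+1\to i$ is a \emph{step}; steps cost nothing. For
$1\le g<k$, \emph{gap} $g$ lies between the stations $g$ and $g+1$. A
permutation \emph{crosses} gap $g$ if it does not map $[1,g]$ onto itself. It
then has both an up arc and a down arc between $[1,g]$ and $[g+1,k]$.

The following two lemmas show how the matrix classes differ. In a relaxed Van
der Veen matrix a move can be shortened at its left end without increasing the
cost. In a Van der Veen matrix it can even be split into several moves.

\begin{lemma}\label{lem:mono}
A normalised symmetric matrix is a relaxed Van der Veen matrix if and only if
its station matrix satisfies
\begin{equation}\label{eq:mono}
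a_{i+1,j}\le a_{ij}\quad\mbox{and}\quad a_{j,i+1}\le a_{ji}
\qquad\mbox{for all } i<j.
\end{equation}
\end{lemma}
\proof
In terms of cities, (\ref{eq:mono}) says that $c_{x+2,y}\le c_{xy}$ whenever
$y-x$ is odd and at least $3$. This is the case $h=j+2$ of (\ref{eq:rel}).

Conversely, these inequalities and $c_{y-1,y}=0$ imply that all distances
between cities of different colours are non-negative. For $j,l,h$ as in
(\ref{eq:rel}), they also give $c_{lh}\le c_{jl}$ if $h<l$, and
$c_{lh}\le c_{j+1,h}$ if $l<h$. In both cases (\ref{eq:rel}) follows.
\hfill\qed
\medskip

Thus every matrix $A$ with (\ref{eq:zero}) and (\ref{eq:mono}) defines a
non-negative relaxed Van der Veen matrix; the distances between cities of equal
colour are irrelevant and may be set to $0$. Adding the largest entry to all
off-diagonal entries of this $n\times n$ matrix enforces the triangle
inequality. It preserves (\ref{eq:rel}) and changes the cost of all tours by
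the same amount.

\begin{lemma}\label{lem:split}
Let $C$ be a normalised Van der Veen matrix, and let $x<y$ be cities of
different colours. Let $[x_1,y_1],\ldots,[x_t,y_t]$, $t\ge0$, be pairwise
disjoint subintervals of $[x,y]$ with $x_h<y_h$, $x_h\equiv x$ and
$y_h\equiv y\pmod 2$. Then $\sum_h c_{x_hy_h}\le c_{xy}$.
\end{lemma}
\proof
The uncovered cities of $[x,y]$ form intervals of even size. Cut them into
pairs of consecutive cities, each of which has distance $0$. Now $[x,y]$ is
partitioned into intervals with at least two cities. For a normalised matrix
(\ref{eq:vdv}) reads $c_{ij}+c_{j+1,l}\le c_{il}$, and the statement follows by
induction on the number of parts.
\hfill\qed

\section{Complexity results for the biased BTSP on (relaxed) Van der Veen
matrices}\label{sec:main}

We begin with a gadget that underlies both of our reductions. A pyramidal tour
passes only twice between the first $x$ cities and the remaining ones. The
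gadget forces every cheap tour to pass there many times.

Let $\beta>1$, and let $m\ge1$ and $B\ge0$ be integers. Put $R_{2m+1}=B$, and
for $t=2m,\ldots,1$ put
\[
w_t=\left\lfloor \frac{R_{t+1}}{\beta-1}\right\rfloor+1,\qquad R_t=w_t+R_{t+1}.
\]
Then $R_1>R_2>\cdots>R_{2m+1}$, and
\begin{equation}\label{eq:w}
\beta w_t>R_t\qquad\mbox{for } t=1,\ldots,2m.
\end{equation}
Our cost bound is $Z=R_1=w_1+\cdots+w_{2m}+B$. The symbol $\infty$ stands for
the integer $Z+1$. From $R_t\le\frac{\beta}{\beta-1}R_{t+1}+1$ we get
\begin{equation}\label{eq:Z}
Z\le\left(\frac{\beta}{\beta-1}\right)^{2m}(B+2m).
\end{equation}

A non-negative $k\times k$ matrix $A$ with $k\ge3m$ and property
(\ref{eq:zero}) is an \emph{$(m,B)$-matrix} if for $j=1,\ldots,m$
\[
a_{2j-1,2j}=w_{2j-1}\qquad\mbox{and}\qquad
a_{i,2m+j}=w_{2j}\quad\mbox{for } 2j\le i<2m+j,
\]
and all entries in the first $2m$ rows that have not been prescribed so far
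equal $\infty$. In such a matrix the first inequality of (\ref{eq:mono}) holds
for $j\le3m$, and the second one holds for $j\le 2m$.

\begin{lemma}\label{lem:force}
Let $(\pi,\sigma)$ be a tour of cost at most $Z$ for an $(m,B)$-matrix. Then
\begin{equation}\label{eq:forced}
\pi(2j-1)=2j,\quad \pi(2j)=2m+j,\quad \sigma(2j-1)=2j-1,\quad \sigma(2j)=2j
\end{equation}
for $j=1,\ldots,m$. The rows $2m+1,\ldots,k$ together contribute at most $B$,
and $\sigma$ has no up arc with head in $[1,3m]$.
\end{lemma}
\proof
Assume that (\ref{eq:forced}) holds for all indices $h<j$. Then the rows from
$2j-1$ onwards contribute at most $R_{2j-1}$.

The entries smaller than $\infty$ in row $2j-1$ lie in the columns $2j-2$ (if
$j>1$), $2j-1$, $2j$, and $2m+h$ with $h<j$. Column $2j-2$ is already taken in
both permutations. Column $2m+h$ is taken in $\pi$, and using it in $\sigma$
would cost $\beta w_{2h}>R_{2h}>R_{2j-1}$. By (\ref{eq:conn}) we conclude that
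$\{\pi(2j-1),\sigma(2j-1)\}=\{2j-1,2j\}$. Since $\beta w_{2j-1}>R_{2j-1}$, we
must have $\pi(2j-1)=2j$ and $\sigma(2j-1)=2j-1$.

Now the rows from $2j$ onwards contribute at most $R_{2j}$. The entries smaller
than $\infty$ in row $2j$ lie in the columns $2j-1$, $2j$, and $2m+h$ with
$h\le j$. In $\sigma$, column $2j-1$ is taken, and column $2m+h$ would cost
$\beta w_{2h}>R_{2h}\ge R_{2j}$. Hence $\sigma(2j)=2j$. Condition
(\ref{eq:conn}) for $S=\{2j\}$ and for $S=\{2j-1,2j\}$ excludes $\pi(2j)=2j$
and $\pi(2j)=2j-1$. The columns $2m+h$ with $h<j$ are taken in $\pi$, and so
$\pi(2j)=2m+j$.

This proves (\ref{eq:forced}), and at most $R_{2m+1}=B$ is left for the other
rows. An up arc of $\sigma$ starts and ends beyond station $2m$. If its head
were $2m+j$ with $j\le m$, it would contribute $\beta w_{2j}>B$.
\hfill\qed

\begin{theorem}\label{thm:hard}
For every fixed rational $\beta>1$, the biased even-odd BTSP is NP-hard on
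relaxed Van der Veen matrices, even on those that satisfy the triangle
inequality. If $\beta$ is part of the input, the problem is strongly NP-hard.
\end{theorem}
\proof
We reduce from DIRECTED HAMILTONIAN CYCLE~\cite{Garey}. Let $G$ be a digraph on
$[1,m]$, $m\ge2$. Put $d_{jh}=0$ if $(j,h)$ is an arc of $G$, and $d_{jh}=1$
otherwise. We use the familiar fact that a matrix can be made monotone by
adding suitable constants to its columns (cf.\ the graded matrices
in~\cite{GLS}).

Let $k=3m$ and $B=m(m-1)/2$. In an $(m,B)$-matrix of this size, only entries
below the diagonal in the last $m$ rows remain to be chosen. For $j,h\in[1,m]$
we set
\[
a_{2m+j,2h-1}=m-h+d_{jh},\qquad a_{2m+j,2h}=m-h,
\]
and we set $a_{2m+j,2m+h}=0$ for $h<j$. This agrees with (\ref{eq:zero}), and
each of these rows is non-increasing up to the diagonal. By
Lemma~\ref{lem:mono} we have defined a relaxed Van der Veen matrix on $6m$
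cities. By (\ref{eq:Z}) its entries have $O(m)$ bits.

For a permutation $\rho$ of $[1,m]$, let $\pi_\rho$ consist of the arcs
\[
2j-1\ \to\ 2j\ \to\ 2m+j\ \to\ 2\rho(j)-1\qquad(j=1,\ldots,m).
\]
The pair $(\pi_\rho,\mathrm{id})$ is a tour if and only if $\rho$ is a single
cycle, and its cost is $Z+\sum_j d_{j\rho(j)}$. On the other hand, consider any
tour $(\pi,\sigma)$ of cost at most $Z$. By Lemma~\ref{lem:force}, $\sigma$ has
no up arc and hence is the identity, and $\pi=\pi_\rho$ for some $\rho$. So a
tour of cost at most $Z$ exists if and only if $G$ is Hamiltonian. The triangle
inequality is obtained as described after Lemma~\ref{lem:mono}.

If $\beta$ is part of the input, we choose $\beta=m+1$. Then (\ref{eq:Z}) gives
$Z\le8(B+2m)$, and all numbers in the instance are $O(m^2)$.
\hfill\qed
\medskip

As an illustration, let $\beta=2$ and let $G$ be the cycle on two vertices.
Then $Z=31$ and
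\[
A=\begin{pmatrix}
0&16&\infty&\infty&\infty&\infty\\
0&0&\infty&\infty&8&\infty\\
\infty&0&0&4&8&\infty\\
\infty&\infty&0&0&8&2\\
2&1&0&0&0&2\\
1&1&1&0&0&0
\end{pmatrix}.
\]
The unique optimum has $\sigma=\mathrm{id}$ and $\pi=\seq{1,2,5,3,4,6,1}$. In
terms of cities it is the tour $\seq{1,4,3,10,9,6,5,8,7,12,11,2,1}$. In general,
if $G$ is Hamiltonian, every optimal tour passes $n/3$ times between the first
$2n/3$ cities and the remaining ones.

We turn to Van der Veen matrices, where the gadget cannot be built because long
moves can be split. The biased problem is the case $C'=\beta C$ of the next
theorem.

\begin{theorem}\label{thm:easy}
Let $C$ and $C'$ be $n\times n$ Van der Veen matrices. If blue-to-red moves are
priced by $C$ and red-to-blue moves by $C'$, then a cheapest even-odd tour can
be found in $O(n^2)$ time.
\end{theorem}
\proof
The proof is in the spirit of subtour patching with pyramidal cycles
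(see~\cite{BSurv,GLS}). We normalise $C$ and $C'$ separately and denote their
station matrices by $A^1$ and $A^2$. A tour $(\pi,\sigma)$ then costs
$a^1(\pi)+a^2(\sigma)$.

A \emph{pyramidal cycle} on an interval $[x,y]$ of stations, $x<y$, visits all
stations of the interval, increasing from $x$ to $y$ and then decreasing back
to $x$. A \emph{chain} is a pair $(\pi,\sigma)$ of the following form. Choose
$1=x_0<x_1<\cdots<x_t=k$, and assign the intervals $[x_{h-1},x_h]$ alternately
to the two permutations, starting with either of them. Each permutation is a
pyramidal cycle on each of its own intervals and fixes all other stations.

Every chain is a tour. To see this, start from $\pi$ and multiply by the
inverses of the cycles of $\sigma$, taking the intervals from left to right.
The stations of the current interval always lie in pairwise different cycles of
the product formed so far, so the multiplication merges these cycles. In the
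end $\sigma^{-1}\pi$ is a single cycle.
\medskip

\noindent
\emph{Claim.} Let $A$ be the station matrix of a normalised Van der Veen
matrix. Let $\mathcal F$ be a family of pairwise disjoint intervals, each with
at least two stations, and let the permutation $\pi$ cross every gap inside
these intervals. Then there is a permutation $\tilde\pi$ with
$a(\tilde\pi)\le a(\pi)$ that is a pyramidal cycle on each interval of
$\mathcal F$ and fixes all other stations.
\smallskip

\noindent
\emph{Proof of the Claim.}
For $i<j$, the up arc $i\to j$ joins the ends of the city interval $[2i-1,2j]$,
and the down arc $j\to i$ joins the ends of the city interval $[2i,2j-1]$. We
call this interval the \emph{span} of the arc.

Consider $[x,y]\in\mathcal F$ and put $s_0=x$. As long as $s_h<y$, choose an up
arc $i\to j$ of $\pi$ with $i\le s_h<j$, put $s_{h+1}=\min\{j,y\}$, and charge
the new arc $s_h\to s_{h+1}$ to the arc $i\to j$. The process ends with some
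$s_r=y$. It charges no arc twice, and each of $s_1,\ldots,s_{r-1}$ is the head
of an up arc of $\pi$. We let $\tilde\pi$ run through $s_0,\ldots,s_r$ and
return through the other stations of $[x,y]$ in decreasing order.

A down arc of this cycle that is not a step has the form $v+1\to u-1$, where
$[u,v]$ is a maximal interval contained in $\{s_1,\ldots,s_{r-1}\}$. As $\pi$
crosses gap $v$, it has a down arc $j\to i$ with $i\le v<j$. All stations in
$[u,v]$ are heads of up arcs of $\pi$, and therefore $i<u$. We charge
$v+1\to u-1$ to $j\to i$. The spans $[2u-2,2v+1]$ that belong to different
maximal intervals $[u,v]$ are disjoint.

We do this for all members of $\mathcal F$; arcs created for different members
have disjoint spans. Consequently the arcs charged to a given arc of $\pi$ have
the same direction as that arc, and their spans are disjoint subintervals of
its span. By Lemma~\ref{lem:split} their total cost is at most its cost. Steps
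and fixed points cost nothing, and the Claim follows.
\medskip

Now let $(\pi,\sigma)$ be an optimal tour. Assign to $\pi$ the gaps that it
crosses, and assign all other gaps to $\sigma$. By (\ref{eq:conn}), $\sigma$
crosses the gaps assigned to it. For each of the two permutations, the maximal
runs of its gaps define a family of disjoint intervals of stations. Applying
the Claim to $\pi$ with $A^1$ and to $\sigma$ with $A^2$ yields a chain that is
again optimal.

A cheapest chain is found by a variant of the usual recursion for pyramidal
tours~\cite{GLS}. A state $(\mu,i,j)$ with $\mu\in\{1,2\}$ means that the
stations up to $\max\{i,j\}$ have been processed, that the current cycle is
priced by $A^\mu$, and that its part built so far is a path from $j$ to $i$.
If $h=\max\{i,j\}+1\le k$, there are three transitions:
\begin{itemize}
\item to $(\mu,h,j)$ at cost $a^\mu_{ih}$, which puts $h$ on the increasing part;
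\item to $(\mu,i,h)$ at cost $a^\mu_{hj}$, which puts $h$ on the decreasing part;
\item to $(3-\mu,h,h)$ at cost $a^\mu_{ih}+a^\mu_{hj}$, which closes the cycle
at $h$.
\end{itemize}
The chains correspond to the paths from a state $(\mu,1,1)$ to a state
$(\mu',k,k)$. This is a shortest path problem in an acyclic digraph of size
$O(k^2)$.
\hfill\qed
\medskip

The algorithm of~\cite{DKW} cannot take the place of this one, as the next
statement shows.

\begin{proposition}\label{prop:ratio}
On a non-negative relaxed Van der Veen matrix, the cheapest pyramidal tour for
the biased even-odd BTSP costs at most $(1+\beta)/2$ times the optimum. For
every $\beta\ge1$ this ratio is attained by a non-negative Van der Veen matrix
with six cities.
\end{proposition}
\proof
Let $L$ be the optimal value for $\beta=1$. It is a lower bound on the biased
optimum, and by \cite[Corollary~3.3]{DKW} it is attained by a pyramidal tour.
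The biased costs of this tour and of its reverse add up to $(1+\beta)L$, which
gives the upper bound.

For the example, let $C$ be symmetric with $c_{14}=c_{36}=1$, $c_{16}=1+\beta$
and all other distances $0$. The left-hand side of (\ref{eq:vdv}) is at most
$1$, and it is positive only if $(i,l)=(1,6)$. So $C$ is a Van der Veen matrix.
The tour $\seq{1,4,3,6,5,2,1}$ costs $2$. The only pyramidal tours are
$\seq{1,2,3,4,5,6,1}$, $\seq{1,2,3,6,5,4,1}$ and their reverses, and each of
them costs at least $1+\beta$.
\hfill\qed

\section{Relaxed Van der Veen matrices with small entries}\label{sec:small}

For fixed $\beta$, the distances in the proof of Theorem~\ref{thm:hard} grow
exponentially with the number of cities. This leaves room for a
pseudo-polynomial algorithm. To exclude one, we use the gadget with a small
value of $m$, and let each of the few forced passages make many choices.

In PARTITIONED CLIQUE (also known as multicoloured clique) we are given a graph
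with edge set $E$ whose vertices are divided into $q\ge2$ independent sets
$V_1,\ldots,V_q$. The question is whether there is a clique with one vertex in
each set. The problem is W[1]-hard with parameter $q$~\cite{FHRV}. We may
assume that any two of the sets are joined by at least one edge.

\begin{theorem}\label{thm:clique}
Fix a rational $\beta>1$. From an instance of PARTITIONED CLIQUE one can
construct in polynomial time a relaxed Van der Veen matrix on $O(|E|)$ cities
and a bound $Z$, such that a clique exists if and only if the biased even-odd
BTSP has a tour of cost at most $Z$. The entries and the bound are non-negative
integers of size at most $2^{O(q)}|E|$.
\end{theorem}
\proof
We put
\[
m=q-1,\qquad k=4m+1+6|E|,\qquad I=[2m+1,k-m],\qquad J=[3m+1,k],
\]
and $B=q|I|$. Note that $|I|=q+6|E|$, and that $J$ is $I$ shifted by $m$.

We first define an auxiliary digraph. Its nodes are $q$ \emph{sources}, $q$
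\emph{sinks}, and the $6|E|$ \emph{inner gaps} $3m+1,\ldots,k-m-1$. Source $p$
owns row $2m+p$, sink $p$ owns column $k-q+p$, and the inner gap $g$ owns
column $g$ and row $g+1$. In this way every row in $I$ and every column in $J$
has exactly one owner.

Order the pairs $(p,p')$ with $1\le p<p'\le q$ lexicographically. An edge
between $V_p$ and $V_{p'}$ \emph{belongs} to the pair $(p,p')$. Sort the edges
by their pairs, and in this order give each edge a block of six consecutive
inner gaps. If the edge $e=uv$ with $u\in V_p$, $v\in V_{p'}$ and $p<p'$
receives the block $[g,g+5]$, we write
\begin{equation}\label{eq:block}
\begin{array}{ll}
\gin(e,u)=g+1,\quad & \gin(e,v)=g+2,\\
\gout(e,u)=g+3,\quad & \gout(e,v)=g+4.
\end{array}
\end{equation}
The arcs of the auxiliary digraph are called \emph{links}. For each $p$, each
$u\in V_p$ and all edges $e,e'$ incident with $u$, there is a link
\begin{itemize}
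\item from source $p$ to $\gin(e,u)$, if $e$ belongs to the first pair that
contains $p$;
\item from $\gin(e,u)$ to $\gout(e,u)$;
\item from $\gout(e,u)$ to $\gin(e',u)$, if among the pairs that contain $p$,
the pair of $e'$ directly follows the pair of $e$;
\item from $\gout(e,u)$ to sink $p$, if $e$ belongs to the last pair that
contains $p$.
\end{itemize}
A path from source $p$ to a sink therefore ends in sink $p$. It selects one
vertex $u\in V_p$, and for each pair containing $p$ it selects one edge at $u$.
We identify a link with the arc $i\to j$, where $i$ is the row owned by its
first node and $j$ is the column owned by its second node. All links are up
arcs; here we use that the first and the last gap of a block meet no link.

We complete an $(m,B)$-matrix as follows. For $2m<i<j$ with $j>3m$, let
\[
a_{ij}=\begin{cases} j-i+1 & \mbox{if $i\to j$ is a link,}\\
j-i+2 & \mbox{otherwise.}\end{cases}
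\]
For $j<i-1$, let $a_{ij}=\infty$ if $i\in I$, and $a_{ij}=0$ if $i>k-m$.

The new entries above the diagonal are non-increasing in $i$, and they are at
most $k-2m+1=|I|+q\le B<\infty$. Thus (\ref{eq:mono}) holds, and we have a
relaxed Van der Veen matrix. The size bounds follow from (\ref{eq:Z}) and from
$|E|\ge q(q-1)/2$. It remains to prove two statements.
\begin{itemize}
\item Statement I: If there is a tour of cost at most $Z$, then there is a clique.
\item Statement II: If there is a clique, then there is a tour of cost $Z$.
\end{itemize}

\noindent
\emph{Proof of Statement I.}
Let $(\pi,\sigma)$ be such a tour; Lemma~\ref{lem:force} applies to it. The
columns $1,3,\ldots,2m-1$ are not used by $\pi$ in the first $2m$ rows, and
their entries in the rows of $I$ equal $\infty$. So $\pi$ uses them in the last
$m$ rows, and $\pi(I)=J$. This gives
\begin{equation}\label{eq:flow}
\sum_{i\in I}(\pi(i)-i+1)=(m+1)|I|=B.
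\end{equation}
For $i\in I$ we have $\pi(i)\ge i-1$. The entry $a_{i\pi(i)}$ equals
$\pi(i)-i+1$ for a step or a link. It is larger by one for any other up arc,
and smaller by one for a fixed point. Let $P$ count these other up arcs and $F$
these fixed points. Then $\sum_{i\in I}a_{i\pi(i)}=B+P-F$.

Let $M$ be the number of stations moved by $\sigma$. By (\ref{eq:conn}) we have
$M\ge F$. Every moved station lies in $[i,j]$ for some up arc $i\to j$ of its
own cycle in $\sigma$. By Lemma~\ref{lem:force} such an arc has $i>2m$ and
$j>3m$, so that $a_{ij}\ge j-i+1$. Hence $a(\sigma)\ge M$. The rows beyond $2m$
contribute at most $B$, and so
\[
B\ \ge\ B+P-F+\beta M\ \ge\ B+P+(\beta-1)M .
\]
Therefore $M=F=P=0$. This means that $\sigma$ is the identity, that $\pi$ is a
single cycle, and that in every row of $I$ it uses a step or a link.

Call an inner gap $g$ \emph{idle} if $\pi(g+1)=g$. Since $\pi(I)=J$, every step
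that starts in $I$ is of this form. Thus $\pi$ leaves each source by a link,
and it enters and leaves each non-idle inner gap by a link. These links form
$q$ disjoint paths from the sources to the sinks, which contain all non-idle
inner gaps. Let $u_p\in V_p$ be the vertex selected by the path from source $p$.

Take $p<p'$. Let $e=u_pv$ be the edge that the path from source $p$ selects for
the pair $(p,p')$, and let $[g,g+5]$ be its block. By (\ref{eq:block}), the link
from $\gin(e,u_p)$ to $\gout(e,u_p)$ is the arc $g+2\to g+3$. If the gap
$\gin(e,v)=g+2$ were idle, then $\pi$ would also have the arc $g+3\to g+2$, and
so a cycle of length two. Hence $\gin(e,v)$ lies on one of the paths, which
forces $v=u_{p'}$. So $u_1,\ldots,u_q$ form a clique.
\smallskip

\noindent
\emph{Proof of Statement II.}
The vertices and edges of the clique determine $q$ disjoint paths from the
sources to the sinks. Let $\sigma$ be the identity. Define $\pi$ on $[1,2m]$ by
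(\ref{eq:forced}). Define it on $I$ by the links of the $q$ paths, and make all
inner gaps outside these paths idle. So far $\pi$ is an injective map on
$[1,k-m]$ whose image misses exactly $1,3,\ldots,2m-1$. By (\ref{eq:flow}) its
cost is $w_1+\cdots+w_{2m}+B=Z$.

Suppose that this map has a cycle. The cycle avoids the last $m$ stations. It
also avoids the first $3m$ stations, since these lie on the paths
$2j-1\to2j\to2m+j$, whose first stations have no preimage. Let $j$ be the
largest station of the cycle, entered by the link $i\to j$. All down arcs of
the cycle are steps, so the cycle is $i\to j\to j-1\to\cdots\to i$, and the gaps
$i,\ldots,j-1$ are idle.

Consider the list that consists of source $q$, the non-idle inner gaps from
left to right, and sink $1$. Since $3m+1\le i<j\le k-m$, the link $i\to j$ joins
two nodes of this list, and by the above they are neighbours in it. Label every
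node with the number of its path. By (\ref{eq:block}), the labels in the list
are $q$, then $p,p',p,p'$ for each pair $(p,p')$ in lexicographic order, and
finally $1$. The first pair starts with $1\ne q$, and the last pair ends with
$q\ne1$. The pair that follows $(p,p')$ starts with $p$ if $p'<q$, and with
$p+1<q$ if $p'=q$. So neighbours always have different labels, whereas the two
ends of our link have the same label. This is a contradiction.

The map therefore splits the stations into $m$ paths, which start in
$1,3,\ldots,2m-1$ and end in the last $m$ stations. All arcs from these ends to
these starts cost $0$. Joining the paths into a single cycle gives a tour of
cost $Z$.
\hfill\qed

\begin{corollary}\label{cor:small}
Fix a rational $\beta>1$, and consider the biased even-odd BTSP on relaxed Van
der Veen matrices with integer entries between $0$ and $W$.
\begin{itemize}
\item[(a)] Unless \emph{FPT}${}={}$\emph{W[1]}, there is no algorithm with
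running time polynomial in $n$ and $W$, and no fully polynomial approximation
scheme.
\item[(b)] Unless the ETH fails, there is no algorithm with running time
$(nW)^{o(\log(nW))}$.
\end{itemize}
\end{corollary}
\proof
(a) By Theorem~\ref{thm:clique}, such an algorithm would solve PARTITIONED
CLIQUE in time $2^{O(q)}$ times a polynomial. If $b$ is the denominator of
$\beta$, then all tour costs are multiples of $1/b$. An approximation scheme
with error $1/(2bZ)$ would thus decide whether the optimum is at most $Z$,
within the same kind of time bound.

(b) Under the ETH, 3-colourability of graphs with $\nu$ vertices cannot be
decided in time $2^{o(\nu)}$~\cite{IPZ}. We use the standard grouping argument
(see~\cite{Cygan}). Divide the vertices into $q=\lceil\sqrt\nu\,\rceil$ groups of
size at most $q$. Let $V_p$ be the set of proper 3-colourings of group $p$, and
join colourings of different groups if their union is proper. The cliques of
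size $q$ correspond to the proper 3-colourings of the graph.
Theorem~\ref{thm:clique} yields an equivalent instance with
$nW=2^{O(\sqrt\nu)}$, which the assumed algorithm would solve in time
$2^{o(\nu)}$.
\hfill\qed

\section{Conclusion}\label{sec:concl}

Unless P${}={}$NP, the polynomial solvability of the even-odd BTSP on relaxed
Van der Veen matrices does not extend to any fixed bias $\beta>1$. On Van der
Veen matrices the running time $O(n^2)$ can be kept for every bias, with chains
of pyramidal cycles in place of pyramidal tours.

Two questions on relaxed Van der Veen matrices with fixed $\beta>1$ remain open.
We do not know whether the problem is strongly NP-hard; for polynomially
bounded distances our lower bound is only quasi-polynomial. We also do not know
whether non-negative instances admit a polynomial time approximation scheme,
which Corollary~\ref{cor:small} does not exclude.

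\end{document}
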